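# TIDE: Learning Distributions as if the Best Partition and Degrees Were Known

Claude

*Autonomous unpublished manuscript*

## Abstract

A histogram whose bins have probabilities $p_I$ has expected $\ell_1$ sampling error at most $\sum_I\sqrt{p_I/n}$. The SURF algorithm of Hao, Jain, Orlitsky and Ravindrakumar approaches this error without knowing the bins, but loses a factor $\sqrt{\log n}$. We show that no such loss is needed. A parameter-free $O(n\log n)$-time estimator has, for every density, risk within an absolute constant factor of the best irregular histogram, plus $O(1/\sqrt n)$. We extend it to TIDE, which competes at once with all partitions and all choices of a separate polynomial degree $d_I$ on each piece. TIDE runs in time $O(n\log^2 n)$ and has approximation factor arbitrarily close to the optimal 2. Its statistical error is $O(\sum_I\min\{p_I,\sqrt{(d_I+1)p_I/n}\})$. For positive degrees, this order cannot be improved even when the partition, the degrees and the probabilities are all known.

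## 1 Introduction

### 1.1 Background

Let $f$ be an unknown density on $\mathbb R$, to be estimated in $\ell_1$ distance. Most guarantees for piecewise-polynomial estimators take the form
$$\mathbb E\|\hat f-f\|_1\le c\,\|g-f\|_1+O\big(\sqrt{t(d+1)/n}\big),$$
where $g$ is any function with $t$ polynomial pieces of degree $d$. The approximation factor $c$ is at least 2, even for two constant pieces [7].

Such bounds charge all pieces equally, although a piece of small probability contributes little sampling error. Theorem 2 of SURF [15] is finer. It charges a piece $I$ holding a fraction $q_I$ of the samples only $O(\sqrt{(d+1)q_I\log n/n})$. Up to the logarithm, this is the error one expects when the partition is supplied in advance. It suggests two questions.

- **Q1:** Is the logarithm a real cost of finding the partition? Or can one estimator match, for every $f$, the histogram whose bins are chosen by an oracle that knows $f$?
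- **Q2:** What if the oracle also chooses a different, unrestricted degree on each piece?

There are reasons to expect a cost. Searching over partitions does cost a logarithm under squared-error and Hellinger losses [5, 14]. SURF's analysis also requires every interval's empirical probability to be accurate, and this is false without a logarithm. We show that in $\ell_1$ both of the oracle's choices can nevertheless be matched up to a constant.

Section 2 gives a concentration inequality for whole partitions. Section 3 presents the routine LEVEL, which answers Q1. Section 4 adds the routines FIT and SELECT to obtain TIDE (tree-iterated density estimation), which answers Q2. Section 5 compares the guarantees with earlier ones. All proofs are in the appendix.

### 1.2 Relation to Prior Work

The closest works are SURF and Birgé's analysis of the Grenander estimator [3]. Birgé proved a bound of the form of Theorem 1 below for decreasing densities, and later treated unimodal ones [4]. Theorem 1 needs no shape assumption.

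ADLS [1] attains the rate $\sqrt{t(d+1)/n}$ in near-linear time with factor near 3, and TURF [16] lowers the factor to $2+\gamma$. Factor 2 for finite classes is due to [6]. Later work covers shape constraints [2] and Hellinger distance [8]. These agnostic bounds measure complexity by a number of pieces, a dimension or a cardinality. In sequence models, [19] obtains logarithm-free $\ell_p$ oracle inequalities for model collections that are not too large. We know of no earlier answer to Q1 or Q2 for arbitrary densities.

Several ingredients are borrowed:

- The binary hierarchy of statistically equivalent blocks [20], with square-root weights, comes from SURF.
- Correcting a polynomial estimate by a histogram of its residual comes from TURF, as does a version of Lemma 9(a).
- LEVEL flattens extremes, as the taut string does [9]. It composes proximal maps along a tree, as in [18].
- SELECT is a penalized minimum-distance rule [11], computed by tree pruning [13].
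- Budan–Fourier zero counting for piecewise polynomials is classical [10].

### 1.3 Main Results

We observe $n+1$ independent samples from $f$, where $n\ge16$ is a power of 2. Other sample sizes reduce to this by discarding at most half the data. The letters $C,c$ denote positive absolute constants that may change between occurrences. Real arithmetic and elementary functions have unit cost.

Let $\bar I$ be a finite partition of $\mathbb R$ into intervals of positive length, with probabilities $p_I=\int_I f$ and degrees $\bar d=(d_I)$. Let $\mathcal P_{\bar I,\bar d}$ consist of the integrable functions that are polynomials of degree at most $d_I$ on each $I$. Define
$$\varepsilon_n(\bar p,\bar d)=\sum_{I\in\bar I}\min\Big\{p_I,\ \sqrt{\frac{(d_I+1)p_I}{n}}\Big\}.$$
By Cauchy–Schwarz, this is at most $\sqrt{\sum_I(d_I+1)/n}$.

**Theorem 1.** *LEVEL takes $O(n\log n)$ time and outputs a density such that for every $f$, every $\bar I$ and every $g\in\mathcal P_{\bar I,\bar 0}$,*
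$$\mathbb E\|\hat f_{\rm LEVEL}-f\|_1\le 2\|g-f\|_1+40\,\varepsilon_n(\bar p,\bar 0).$$

Let $\hat f_{\bar I}$ be the ordinary histogram of the samples on $\bar I$, set to zero on unbounded intervals.

**Corollary 2.** *For every density $f$,*
$$\mathbb E\|\hat f_{\rm LEVEL}-f\|_1\le C\inf_{\bar I}\mathbb E\|\hat f_{\bar I}-f\|_1+\frac{40}{\sqrt n}.$$

The next result allows arbitrary degrees. Neither the algorithm nor its running time depends on them.

**Theorem 3.** *Given $\gamma\in(0,1]$, TIDE takes $O(n\log^2n)$ time. For every $f$, every $\bar I$ and $\bar d$, and every $g\in\mathcal P_{\bar I,\bar d}$,*
$$\mathbb E\|\hat f_{\rm TIDE}-f\|_1\le(2+\gamma)\|g-f\|_1+C\gamma^{-4}\varepsilon_n(\bar p,\bar d).$$

Both theorems also hold with probability $1-\delta$, simultaneously for all $\bar I,\bar d,g$. In that version, empirical probabilities replace $\bar p$ and a single term $C\sqrt{\log(2/\delta)/n}$ is added.

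The statistical term is optimal for each individual choice of partition, probabilities and positive degrees.

**Theorem 4.** *Fix $\bar I$, degrees $d_I\ge1$, and a probability vector $\bar p$ that vanishes on the unbounded intervals. For every estimator $\hat f$ there is a density $f\in\mathcal P_{\bar I,\bar d}$ with these interval probabilities such that*
$$\mathbb E\|\hat f-f\|_1\ge c\,\varepsilon_n(\bar p,\bar d).$$

## 2 Intervals and Partitions

Sort the samples as $X_{(0)}<\dots<X_{(n)}$. A *block* of size $m_Q=m$ is an interval $Q=[X_{(a)},X_{(a+m)})$, where $m$ is a power of 2 dividing $a$. The blocks form a binary tree with root $R=[X_{(0)},X_{(n)})$, whose *leaves* have size 1. The children of a non-leaf $Q$ are denoted $Q',Q''$.

Write $u[J]=\int_Ju$ and $\|u\|_J=\int_J|u|$. Let $h$ be the density equal to $1/(n|Q|)$ on each leaf $Q$. Let $q_I$ be the fraction of $X_{(0)},\dots,X_{(n-1)}$ lying in $I$.

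Give each block the *budget* $\lambda_Q=\sqrt{m_Q}/n$. Let $K_Q(v)$ be the total budget of the blocks $B\subseteq Q$ on which the function $v$ is not almost everywhere constant. Define the *discrepancy*
$$N_Q(u)=\sup_{s:Q\to\{-1,1\}}\Big\{\int_Qsu-2K_Q(s)\Big\},$$
where $s$ is measurable. We drop the subscript of $K$ and $N$ when $Q=R$.

Separating constant from nonconstant $s$ gives
$$N_Q(u)=\max\big\{|u[Q]|,\ N_Q^\circ(u)-2\lambda_Q\big\},\tag{1}$$
where $N^\circ_Q(u)=\|u\|_Q$ for a leaf and $N_Q^\circ(u)=N_{Q'}(u)+N_{Q''}(u)$ otherwise. The definition also gives
$$N_Q(u+v)\le N_Q(u)+\|v\|_Q.\tag{2}$$

**Lemma 5.** *Let $\kappa$ be a measure giving mass $1/n$ to each leaf. If $v$ is constant on each interval of a partition $\bar J$ of a block $Q$, then $K_Q(v)\le 8.25\sum_{J\in\bar J}\sqrt{\kappa(J)/n}$.*

Apply this to the function equal to the sign of $u[J]$ on each $J$. It follows that
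$$\sum_{J\in\bar J}|u[J]|\le N_Q(u)+17\sum_{J\in\bar J}\sqrt{h[J]/n}\le N_Q(u)+17\sqrt{|\bar J|}\,\lambda_Q.\tag{3}$$

The sampling noise enters our analysis through one variable,
$$Z=N(h-f)+f[\mathbb R\setminus R].$$

**Lemma 6.** *For every $f$, $\mathbb EZ\le4/\sqrt n$. With probability at least $1-\delta$, $Z\le C\sqrt{\log(2/\delta)/n}$.*

By (3), all interval partitions of $R$ simultaneously satisfy
$$\sum_J\big|h[J]-f[J]\big|\le17\sum_J\sqrt{h[J]/n}+Z.$$
This replaces SURF's interval-by-interval concentration event. Some intervals have unusually large deviations, but a partition that isolates them must also pay for the intervals between them.

A *model* $M$ is a partition $\Pi$ of $R$ into blocks, together with a power of two $D_Q\in[1,m_Q]$ for each $Q\in\Pi$. Its *price* is
$$W(M)=\sum_{Q\in\Pi}\sqrt{D_Q}\,\lambda_Q\ \ge\ \frac1n\sum_{Q\in\Pi}D_Q.$$
A function *follows* $M$ if it is a polynomial of degree less than $D_Q$ on each $Q\in\Pi$. It *loosely follows* $M$ if these degrees are less than $2D_Q$.

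Replacing a block $Q$ by its children raises the total budget by $(\sqrt2-1)\lambda_Q$. So the proper ancestors of the blocks of $\Pi$ have total budget at most $W(M)/(\sqrt2-1)$, and (1) yields
$$N(u)\le\sum_{Q\in\Pi}N_Q(u)\le N(u)+5W(M).\tag{4}$$

**Lemma 7.** *For every $g\in\mathcal P_{\bar I,\bar d}$ there are a model $M$ and a function $g^*$ following it such that*
$$W(M)\le C\varepsilon_n(\bar q,\bar d),\qquad\|f-g^*\|_R\le\|f-g\|_1+Z+7W(M).$$

## 3 The Leveling Routine

To *level* an integrable function $u$ on a block $Q$, let $\bar u$ be its mean there.

- If $\int_Q(u-\bar u)_+\le\lambda_Q$, replace $u$ on $Q$ by $\bar u$.
- Otherwise choose $a<\bar u<b$ with $\int_Q(a-u)_+=\int_Q(u-b)_+=\lambda_Q$, and clip $u$ on $Q$ to the range $[a,b]$.

Let $Tu$ be the result of leveling every block once, children before parents. The estimate is
$$\hat f_{\rm LEVEL}=Th,$$
extended by zero outside $R$. In words, each block of $m$ samples moves up to $\sqrt m$ samples' worth of mass from its peaks to its valleys.

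Leveling preserves mass and nonnegativity, so $Th$ is a density. For a step function with $O(n)$ pieces, keep each block's pieces sorted by height. Merging the children's lists and clipping then takes $O(n)$ time per tree level, and $O(n\log n)$ in total.

**Lemma 8.** *For all integrable $u,v$ on $R$,*
$$\|Tu-v\|_R\le N(u-v)+4K(v).$$

The coefficient 1 on the discrepancy is what produces the approximation factor 2.

## 4 The Fit and Select Routines

TIDE first finds a piecewise polynomial that is accurate up to a constant factor. It then levels the residual.

### 4.1 The FIT Routine

Map a bounded interval $Q$ affinely onto $[-1,1]$. Its $k$ *Chebyshev cells* have endpoints $\cos(\pi j/k)$, $0\le j\le k$. Let $A_k$ replace a function by its mean on each cell.

**Lemma 9.** *Let $D\ge1$ be an integer.*

*(a) If $P$ is a polynomial of degree less than $2D$ and $k\ge D$, then, summing over the $k$ Chebyshev cells $J$,*
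$$\|P-A_kP\|_Q\le C\frac Dk\|P\|_Q,\qquad\sum_J|J|\sup_J|P|\le C\|P\|_Q.$$

*(b) There is a linear map $V_D$ into the polynomials of degree less than $2D$ that fixes those of degree less than $D$. It satisfies $\|V_Du\|_Q\le C\sum_J|u[J]|$, where $J$ ranges over the $2D$ Chebyshev cells. If $D$ and $k\ge2D$ are powers of 2, then $A_kV_Du$ can be computed from these $u[J]$ in $O(k\log k)$ time.*

For each block $Q$ and each power of two $D\le m_Q$, let $k$ be the least power of two with $k\ge2\sqrt{Dm_Q}$. On $Q$, FIT computes
$$P_{Q,D}=V_Dh,\qquad\tilde P_{Q,D}=A_kP_{Q,D},\qquad N_Q(h-\tilde P_{Q,D}).$$
The cell masses take $O(m_Q)$ time, as does the discrepancy by (1). Summing over $D$ gives $O(m_Q\log n)$ time per block, and hence $O(n\log^2n)$ overall.

### 4.2 The SELECT Routine

Set $\eta=c_0\gamma$ for a sufficiently small absolute constant $c_0\le1/34$. SELECT finds the model $\hat M$ minimizing
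$$\sum_{Q\in\Pi}N_Q(h-\tilde P_{Q,D_Q})+\eta^{-5}W(M).$$
The objective is additive over blocks, so one bottom-up pass suffices. Let $\hat g$ and $\tilde g$ equal $P_{Q,D_Q}$ and $\tilde P_{Q,D_Q}$, respectively, on the selected blocks. The estimate is
$$\hat f_{\rm TIDE}=\tilde g+T(h-\tilde g),$$
extended by zero outside $R$. It is a step function with $O(n)$ pieces and integral 1. Normalizing its positive part makes it a density without increasing its error [11].

**Lemma 10.** *We have $\|\hat g-\tilde g\|_R\le CW(\hat M)$. If $g^*$ follows a model $M$, then*
$$N(h-\tilde g)+\eta^{-5}W(\hat M)\le C\big(N(h-g^*)+\eta^{-5}W(M)\big).$$

To apply Lemma 8, we must approximate $g^*-\hat g$ by an inexpensive step function. One model may use a single piece of high degree where the other uses many pieces of low degree. Their common refinement then has far too high a price. The next two lemmas show that the difference itself costs only the sum of the two prices.

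In both lemmas, $u_1,u_2$ loosely follow models $M_1,M_2$, and
$$w=u_1-u_2,\qquad\Omega=W(M_1)+W(M_2),\qquad\Theta=N(h-u_1)+N(h-u_2).$$

**Lemma 11.** *There is an interval partition $\bar J$ of $R$, refining both models, on each interval of which $u_1,u_2,w$ do not change sign and $w$ is monotone. It satisfies*
$$|\bar J|/n+\sum_{J\in\bar J}\sqrt{h[J]/n}\le C\Omega.$$

**Lemma 12.** *For $0<\eta\le1/34$ there is a step function $v$ with*
$$\|w-v\|_R+K(v)\le C(\eta\Theta+\eta^{-4}\Omega).$$

## 5 Comparison and Examples

The table omits constants that depend on $\gamma$.

| Estimator | Factor | Statistical term | Degrees |
|---|---|---|---|
| ADLS, known $t$ | $3+\gamma$ | $\sqrt{t(d+1)/n}$ | one, given |
| SURF | about 2 to 3 | $\sum_I\sqrt{(d+1)q_I\log n/n}$ | one, given, at most 8 |
| TURF, unknown $t$ | $2+\gamma$ | $\sqrt{t(d+1)/n}+\sqrt{\log n/n}$ | one, given |
| LEVEL | $2$ | $\varepsilon_n(\bar p,\bar0)$ | zero |
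| TIDE | $2+\gamma$ | $\varepsilon_n(\bar p,\bar d)$ | arbitrary, unknown |

**Pieces of unequal probability.** Let $f$ be proportional to $\sum_{j\ge1}j^{-3}\mathbf 1_{[2j,2j+1)}$. Taking $g$ to be its first $n$ bumps, Theorem 1 gives error $O(n^{-1/2})$. SURF's bound is of order $\sqrt{\log n/n}$. Every $t$-piece histogram is at distance at least $ct^{-2}$ from $f$, so histogram bounds that count pieces give at best $n^{-2/5}$.

**Endpoint singularities.** Let $f$ be a fixed beta density. Use $O(\log n)$ intervals shrinking dyadically toward 0 and 1, with Taylor polynomials of degree $O(\log n)$, and use zero on the two remaining end intervals. The interval probabilities decay geometrically, so Theorem 3 gives error $O(\sqrt{\log n/n})$. Counting pieces in the same approximation gives $\log n/\sqrt n$.

Our results are theoretical, and we have not optimized the constants. In particular, the dependence on $\gamma$ in Theorem 3 is worse than TURF's. We leave open whether the theorem holds with factor exactly 2.

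## Appendix A: Introduction

The function $x\mapsto\min\{x,\sqrt{(d+1)x/n}\}$ is increasing, concave and zero at zero, and hence subadditive. Since $\mathbb Eq_I\le(1+1/n)p_I$, Jensen's inequality and Lemma 6 give
$$\mathbb E\,\varepsilon_n(\bar q,\bar d)\le\tfrac{17}{16}\varepsilon_n(\bar p,\bar d),\qquad\mathbb EZ\le4/\sqrt n\le4\varepsilon_n(\bar p,\bar d).\tag{5}$$

### A.1 Proof of Theorem 1

Apply Lemma 5 with $\kappa$ placing mass $1/n$ at each of $X_{(0)},\dots,X_{(n-1)}$. As $nq_I$ is an integer, $\sqrt{q_I/n}\le q_I$, so $4K(g)\le33\,\varepsilon_n(\bar q,\bar0)$. By Lemma 8 and (2),
$$\|Th-g\|_R\le N(h-f)+\|f-g\|_R+33\,\varepsilon_n(\bar q,\bar0).$$
The triangle inequality now gives, simultaneously for all $\bar I$ and $g$,
$$\|\hat f_{\rm LEVEL}-f\|_1\le2\|f-g\|_1+33\,\varepsilon_n(\bar q,\bar0)+Z.$$
Take expectations and use (5). Lemma 6 gives the high-probability version. ∎

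### A.2 Proof of Corollary 2

Let $\rho=\mathbb E\|\hat f_{\bar I}-f\|_1$ and $g=\mathbb E\hat f_{\bar I}$. By Jensen's inequality, $\|g-f\|_1\le\rho$.

A centered binomial variable $Y$ of variance $\sigma^2$ has $\mathbb EY^4\le\sigma^2+3\sigma^4$. Hölder's inequality therefore gives $\mathbb E|Y|\ge\frac12\min\{\sigma,\sigma^2\}$. So a bounded $I$ with $p_I\le1/2$ contributes at least $c\min\{p_I,\sqrt{p_I/n}\}$ to $\rho$. An unbounded $I$ contributes $p_I$, and at most one interval has $p_I>1/2$. Hence $\varepsilon_n(\bar p,\bar0)\le C\rho+1/\sqrt n$. Apply Theorem 1. ∎

### A.3 Proof of Theorem 3

Take $M,g^*$ from Lemma 7. Put $W=W(M)$ and $\Delta=N(h-g^*)$, so that $\Delta\le\|f-g^*\|_R+Z$ by (2).

Apply Lemma 12 to $u_1=g^*$ and $u_2=\hat g$. Lemma 10 and (2) give
$$\Theta\le C(\Delta+\eta^{-5}W),\qquad\Omega\le C(\eta^5\Delta+W),\qquad\|\hat g-\tilde g\|_R\le C\Omega.$$
So the resulting $v$ and $e=\|g^*-\tilde g-v\|_R$ satisfy $e+K(v)\le C(\eta\Delta+\eta^{-4}W)$. Then
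$$
\begin{aligned}
\|\hat f_{\rm TIDE}-g^*\|_R&\le\|T(h-\tilde g)-v\|_R+e\\
&\overset{(a)}\le N(h-\tilde g-v)+4K(v)+e\\
&\overset{(b)}\le\Delta+2e+4K(v)\\
&\le(1+C\eta)\Delta+C\eta^{-4}W,
\end{aligned}
$$
where $(a)$ is Lemma 8 and $(b)$ is (2). The triangle inequality and Lemma 7 give
$$\|\hat f_{\rm TIDE}-f\|_1\le(2+C\eta)\|f-g\|_1+C\eta^{-4}\varepsilon_n(\bar q,\bar d)+CZ.$$
None of these constants depends on $\eta$. Choose $c_0$ so that $C\eta\le\gamma$, and use (5), or Lemma 6 for the high-probability version. The running time was established in Sections 3 and 4. ∎

### A.4 Proof of Theorem 4

For each $d\ge1$ we construct at least $cd$ odd polynomials $\psi_j$ on $[-1,1]$, of degree at most $d$, such that for all real $a_j$,
$$\sum_j|\psi_j|\le1,\qquad\|\psi_j\|_1\le\frac Cd,\qquad\Big\|\sum_ja_j\psi_j\Big\|_1\ge\frac cd\sum_j|a_j|.\tag{6}$$
For $d<7$, the single polynomial $x$ suffices.

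Otherwise let $r=8\lfloor(d+1)/8\rfloor$ and $F(\theta)=\sin^2(r\theta/2)/(r^2\sin^2(\theta/2))$. This Fejér kernel has degree $r-1$ and integral $2\pi/r$ over a period. Its $r$ translates by $\theta_j=2\pi j/r$ sum to 1, and $F(0)=1$. For $r/8\le j<r/4$, set
$$\phi_j(\cos\theta)=F(\theta-\theta_j)+F(\theta+\theta_j),\qquad\psi_j(x)=\phi_j(x)-\phi_j(-x).$$
All translates used are distinct, which gives the first two properties in (6). Moreover, $\sum_ja_j\psi_j$ equals $a_i$ at $\cos\theta_i$. These points lie in distinct closed Chebyshev cells, for $k=r$, each of length at least $c/r$. Lemma 9(a) gives the third property.

Transfer the polynomials for $d=d_I$ to each $I$ with $p_I>0$. For a sign vector $\sigma$, define a density by
$$f_\sigma=\frac{p_I}{|I|}\Big(1+\delta_I\sum_j\sigma_{I,j}\psi_j\Big)\ \text{ on }I,\qquad\delta_I=c_1\min\Big\{1,\sqrt{\frac{d_I}{np_I}}\Big\},$$
with $c_1\le1/2$. By (6), densities differing in one sign have $\chi^2$ divergence at most $Cp_I\delta_I^2/d_I\le Cc_1^2/n$. For small $c_1$, their sample laws are within total variation $1/2$. Under a uniformly random $\sigma$, every guess of a given sign is thus wrong with probability at least $1/4$.

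As in Assouad's lemma, let $f_{\hat\sigma}$ be the family member nearest to $\hat f$. By (6),
$$2\,\mathbb E\|\hat f-f_\sigma\|_1\ge\mathbb E\|f_{\hat\sigma}-f_\sigma\|_1\ge c\sum_{I,j}\frac{p_I\delta_I}{d_I}\ge c\,\varepsilon_n(\bar p,\bar d).\qquad∎$$

## Appendix B: Intervals and Partitions

### B.1 Proof of Lemma 5

A block $B$ counted by $K_Q(v)$ is contained in no single $J$. Distribute its budget among the intervals through
$$n\lambda_B=\sum_J\frac{n\kappa(J\cap B)}{\sqrt{m_B}}.$$
Fix $J$ with $x=n\kappa(J)>0$. At most two counted blocks of each size meet $J$. So its share of $nK_Q(v)$ is at most $\sum_m\min\{2m,x\}/\sqrt m$, where we sum over $m=2^i$, $i\in\mathbb Z$.

Let $m_0$ be the largest such $m$ with $2m\le x$, and let $y=\sqrt{2m_0/x}\in(2^{-1/2},1]$. The two geometric series add to
$$(2+\sqrt2)(\sqrt2\,y+1/y)\sqrt x\le(2+\sqrt2)(1+\sqrt2)\sqrt x<8.25\sqrt x.$$
Sum over $J$ and divide by $n$. ∎

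### B.2 Proof of Lemma 6

The samples cut $\mathbb R$ into $n+2$ intervals. Their $f$-probabilities are uniform spacings, so we may write them as $E_i/\Gamma$, $0\le i\le n+1$. Here the $E_i$ are independent standard exponentials and $\Gamma=\sum_iE_i$. The indices $1,\dots,n$ correspond to the leaves.

For $y\in\mathbb R^n$, define $U_Q(y)=|y_i|$ on the $i$th leaf, and otherwise
$$U_Q(y)=\max\Big\{\Big|\sum_{i\in Q}y_i\Big|,\ U_{Q'}(y)+U_{Q''}(y)-2\sqrt{m_Q}\Big\},$$
where the sum is over the leaves in $Q$. By induction, $U_Q$ depends only on those coordinates and is 1-Lipschitz in each.

On a leaf, $\|h-f\|_Q-2\lambda_Q\le f[Q]-1/n$, so $N_Q(h-f)=|f[Q]-1/n|$. By (1), $nN(h-f)=U_R(y)$ with $y_i=nE_i/\Gamma-1$. Put $\xi_i=E_i-1$. Since $\sum_{i=0}^{n+1}|nE_i/\Gamma-E_i|=|\Gamma-n|$,
$$nZ\le Y:=U_R(\xi)+E_0+E_{n+1}+|\Gamma-n|.$$

We claim that $\mathbb EU_Q(\xi)^2\le2m_Q$. This holds for leaves. For a block of size $m\ge2$, let
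$$B=U_{Q'}(\xi)+U_{Q''}(\xi)-2\sqrt m.$$
By induction each child's term has mean at most $\sqrt m$, so $\mathbb EB\le0$. Also, $B$ is 1-Lipschitz in each of $m$ independent variables of variance 1. The Efron–Stein inequality gives $\operatorname{Var}B\le m$. Hence
$$\mathbb EU_Q(\xi)^2\le\mathbb E\Big(\sum_{i\in Q}\xi_i\Big)^2+\mathbb E(B_+)^2\le m+\operatorname{Var}B\le2m.$$
This proves the claim, and therefore $\mathbb EY\le\sqrt{2n}+2+\sqrt{n+6}\le4\sqrt n$.

For the tail bound, note that $Y$ is 2-Lipschitz in each $E_i$. Let $E,E'$ be independent standard exponentials. By symmetrization, each Doob martingale increment of $Y$ has conditional moment generating function at most
$$\mathbb E\cosh\big(2\theta(E-E')\big)=(1-4\theta^2)^{-1}\le e^{8\theta^2},\qquad|\theta|\le1/4.$$
Thus $\Pr[Y>\mathbb EY+t]\le e^{-t^2/(32(n+2))}$ for $0\le t\le4(n+2)$. Larger $t$ are not needed, because $Z\le\|h-f\|_1\le2$. ∎

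### B.3 Proof of Lemma 7

Call a block $Q$ *good* if it lies in some $I$ with $d_I<m_Q$. Starting at the root, split every block that is neither good nor a leaf. On a resulting good block, set $g^*=g$ and let $D_Q$ be the least power of two exceeding $d_I$. On the remaining leaves, set $g^*=h$ and $D_Q=1$.

A maximal block $Q$ inside $I$ is either good or split entirely into leaves. In both cases it contributes at most $\min\{m_Q,\sqrt{2(d_I+1)m_Q}\}/n$ to the price. There are at most two such blocks of each size, and their sizes total at most $nq_I$. Together they contribute at most $C\min\{q_I,\sqrt{(d_I+1)q_I/n}\}$.

Charge the price $1/n$ of a leaf contained in no $I$ to the interval holding its left endpoint. Each $I$ is charged at most once, and only if $q_I\ge1/n$. This proves the bound on $W(M)$.

On each leaf where $g$ was replaced, (1) gives $\|f-h\|_Q\le N_Q(h-f)+2\lambda_Q$. By (4), these terms total at most $Z+7W(M)$. ∎

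## Appendix C: The Leveling Routine

### C.1 Proof of Lemma 8

Let $L$ denote one leveling step on $Q$. It preserves mass and satisfies $\|Lu-u\|_Q\le2\lambda_Q$. For every constant $t$,
$$\|Lu-t\|_Q\le\max\big\{|(u-t)[Q]|,\ \|u-t\|_Q-2\lambda_Q\big\}.\tag{7}$$
Indeed, if $Lu-t$ does not change sign, its norm is the first term. Otherwise $u$ was clipped to some $[a,b]$ with $a<t<b$. Every changed value then moved toward $t$ without passing it, so the norm dropped by exactly $2\lambda_Q$.

Let $u_Q^-$ and $u_Q^+$ be the current function on $Q$ just before and just after $Q$ is leveled. We show by induction that
$$\|u_Q^+-v\|_Q\le N_Q(u-v)+4K_Q(v).$$
Put $K^\circ=0$ for a leaf and $K^\circ=K_{Q'}(v)+K_{Q''}(v)$ otherwise. By definition in the first case, and by induction in the second,
$$\|u_Q^--v\|_Q\le N_Q^\circ(u-v)+4K^\circ.$$

If $v$ is constant on $Q$, then $K^\circ=0$. Since $u_Q^-[Q]=u[Q]$, the claim follows from (7) and (1).

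Otherwise $K_Q(v)=K^\circ+\lambda_Q$, and (1) gives
$$\|u_Q^+-v\|_Q\le N_Q^\circ(u-v)+4K^\circ+2\lambda_Q\le N_Q(u-v)+4K_Q(v).\qquad∎$$

## Appendix D: The Fit and Select Routines

### D.1 Proof of Lemma 9

We may take $Q=[-1,1]$.

**(a)** The $L^1$ Bernstein and Markov inequalities [12, 17] state that a polynomial of degree at most $r$ satisfies
$$\int_{-1}^1\sqrt{1-x^2}\,|P'|\le Cr\|P\|_Q,\qquad\int_{-1}^1|P'|\le Cr^2\|P\|_Q.$$
For $x$ in a cell $J$, we have $|J|\le\frac\pi k(\sqrt{1-x^2}+\frac\pi k)$. Therefore
$$\sum_J|J|\big(\sup_JP-\inf_JP\big)\le\sum_J|J|\int_J|P'|\le C\Big(\frac Dk+\frac{D^2}{k^2}\Big)\|P\|_Q.$$
Both claims follow because $k\ge D$.

**(b)** We use a discrete de la Vallée Poussin operator. Fix a smooth even function $\varphi$, supported in $[-2,2]$, with $\varphi(y)=(\pi y/4)/\sin(\pi y/4)$ on $[-1,1]$. Let $G(\theta)=\sum_l\varphi(l/D)e^{il\theta}$. By Poisson summation, $\int_{-\pi}^\pi|G|$ is at most the $L^1$ norm of the Fourier transform of $\varphi$, an absolute constant.

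Put $U(\theta)=u(\cos\theta)\sin\theta$. Split $[-\pi,\pi]$ into $4D$ equal arcs with midpoints $\theta_j$, and let $U_j$ be the integral of $U$ over the $j$th arc. Up to sign, the $U_j$ are the cell masses $u[J]$, each occurring twice. Define
$$(V_Du)(\cos\theta)\sin\theta=\frac1{2\pi}\sum_jU_j\,G(\theta-\theta_j).$$
The right side is an odd trigonometric polynomial of degree less than $2D$. So $V_Du$ is a polynomial of degree less than $2D$, and the bound on $G$ gives the norm bound.

For $U=e^{il\theta}$ with $|l|\le D$, we have $U_j=\frac\pi{2D}e^{il\theta_j}/\varphi(l/D)$. No other frequency of $G$ is congruent to $l$ modulo $4D$, so the right side returns $e^{il\theta}$. If $\deg u<D$, then $U$ has degree at most $D$, and hence $V_Du=u$.

One fast Fourier transform gives the coefficients of the right side. A second evaluates its antiderivative at the points $\pi j/k$, which determines $A_kV_Du$. ∎

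### D.2 Proof of Lemma 10

Lemma 9(b) gives $\|P_{Q,D}\|_Q\le Cm_Q/n$. By Lemma 9(a) and the choice of $k$,
$$\|P_{Q,D}-\tilde P_{Q,D}\|_Q\le C\sqrt D\,\lambda_Q.$$
Summing over $\hat M$ proves the first claim.

On a block $Q$ of $M$ with $D=D_Q$, Lemma 9(b) and (3) give
$$\|P_{Q,D}-g^*\|_Q=\|V_D(h-g^*)\|_Q\le C\big(N_Q(h-g^*)+\sqrt D\,\lambda_Q\big).$$
By (2), $N_Q(h-\tilde P_{Q,D})$ obeys a bound of the same form. By (4), the objective at $M$ is then at most $C(N(h-g^*)+\eta^{-5}W(M))$. Again by (4), the objective at the minimizer $\hat M$ is at least $N(h-\tilde g)+\eta^{-5}W(\hat M)$. ∎

### D.3 Proof of Lemma 11

Any two blocks are nested or disjoint. So $R$ splits into blocks $Q$, each belonging to one model and divided by the other into one or more consecutive blocks $Q_i=[a_i,b_i)$. Fix such a $Q$, and let $D$ and $D_i$ be the corresponding model parameters. One function is a polynomial $P$ of degree less than $2D$ on $Q$. The other is a polynomial $P_i$ of degree less than $2D_i$ on each $Q_i$.

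Let $\sigma(P,x)$ count the sign changes in $P(x),P'(x),P''(x),\dots$, with zeros deleted. The Budan–Fourier theorem states that a nonzero polynomial has at most $\sigma(P,a)-\sigma(P,b)$ zeros in $(a,b]$. In particular, $\sigma(P,\cdot)$ is nonincreasing. Hence the numbers
$$y_i=\sigma(P,a_i)-\sigma(P,b_i)+\sigma(P',a_i)-\sigma(P',b_i)$$
are nonnegative, and telescoping gives $\sum_iy_i\le4D$.

The derivative sequences of $P$ and $P-P_i$ agree after their first $2D_i$ entries. Thus $|\sigma(P-P_i,x)-\sigma(P,x)|\le2D_i$, and likewise for $P'-P_i'$ and $P'$. It follows that each of $P$, $P_i$, $P-P_i$ and $P'-P_i'$ either vanishes identically or has at most $y_i+4D_i$ zeros inside $Q_i$.

Cut $Q_i$ at the zeros of those that do not vanish identically. This gives $k_i\le C(y_i+D_i)$ intervals with the required properties. By Cauchy–Schwarz, first within each $Q_i$ and then over $i$,
$$\sum_{J\subseteq Q}\sqrt{h[J]/n}\le\frac1n\sum_i\sqrt{k_im_{Q_i}}\le C\Big(\sqrt D\,\lambda_Q+\sum_i\sqrt{D_i}\,\lambda_{Q_i}\Big).$$
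Also $\sum_ik_i\le C(D+\sum_iD_i)$. Summing over $Q$ completes the proof. ∎

### D.4 Proof of Lemma 12

We use the following elementary inequality, valid for $a,x\ge0$ and $D,\tau>0$:
$$\sqrt{D(a+x)/n}\le\sqrt{Da/n}+\tau x+\frac D{\tau n}.\tag{8}$$

Take $\bar J$ from Lemma 11. For $u\in\{u_1,u_2\}$, put $x_J=|(h-u)[J]|$. As $u$ does not change sign on $J$, (3) gives
$$\|u\|_J\le h[J]+x_J,\qquad\sum_Jx_J\le N(h-u)+C\Omega.\tag{9}$$
As $w$ does not change sign on $J$ either, $\|w\|_R=\sum_J|w[J]|\le\Theta+C\Omega$.

**Step 1: a graded mesh.** The function $|w|$ is monotone on each $J$. Rescale $J$ to $(0,1]$, oriented so that $|w|$ is nonincreasing. Let $J_j=(2^{-j-1},2^{-j}]$ for $j\ge0$, and split each $J_j$ into $\lceil1/\eta\rceil$ equal *cells*. Let $\bar w$ equal the mean of $w$ on each cell. By monotonicity,
$$\|w-\bar w\|_{J_j}\le\eta|J_j|\sup_{J_j}|w|\le2\eta\|w\|_{J_{j+1}}.$$
Hence $\|w-\bar w\|_R\le2\eta\|w\|_R$.

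**Step 2: the cost of the mesh.** Let $\mu=|u_1|+|u_2|$ and $S=\sum_G\sqrt{\mu[G]/n}$, where $G$ ranges over all cells. We claim that
$$S\le C(\eta^2\Theta+\eta^{-3}\Omega).\tag{10}$$

Fix $u\in\{u_1,u_2\}$ and a block $Q$ of its model on which $u\not\equiv0$, and let $D=D_Q$. Cut the $D$ Chebyshev cells of $Q$ at the sign changes of $u$ and $u'$. This gives at most $5D$ intervals $B$, on each of which $|u|$ is monotone. Cut each $B$ into the intervals $L$ on which $|u|/\sup_B|u|\in(2^{-i-1},2^{-i}]$, for $i\ge0$. A geometric sum, Cauchy–Schwarz and Lemma 9(a) give
$$\sum_L\sqrt{\|u\|_L}\le C\sum_B\sqrt{|B|\sup_B|u|}\le C\sqrt{D\|u\|_Q}.$$

Consider an intersection $E=J\cap L$ of positive length. At most two of the $J_j$ meet $E$ without lying in it, and those lying in it have geometrically decreasing lengths. So $\sum_j\sqrt{|E\cap J_j|}\le6\sqrt{|E|}$. Since $|u|$ varies by at most a factor 2 on $E$,
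$$\sum_j\sqrt{\|u\|_{E\cap J_j}}\le C\sqrt{\|u\|_E}.$$
Each $E$ shares its left endpoint with $J$ or with $L$. Charging it to that interval charges every $J$ and every $L$ at most once. Therefore
$$\sum_{J\subseteq Q}\sum_j\sqrt{\|u\|_{J_j}}\le C\Big(\sum_{J\subseteq Q}\sqrt{\|u\|_J}+\sqrt{D\|u\|_Q}\Big).$$

Splitting the $J_j$ into cells costs a further factor of at most $\sqrt{\lceil1/\eta\rceil}$. Summing over $Q$, we get for $0<\tau\le1$,
$$
\begin{aligned}
\sum_G\sqrt{\|u\|_G/n}&\le C\eta^{-1/2}\Big(\sum_J\sqrt{\|u\|_J/n}+\sum_Q\sqrt{D_Q\|u\|_Q/n}\Big)\\
&\le C\eta^{-1/2}(\tau\Theta+\Omega/\tau).
\end{aligned}
$$
The last step uses (8), (9), Lemma 11 and $\sum_QD_Q/n\le\Omega$. Taking $\tau=\eta^{5/2}$ and adding the bounds for $u_1$ and $u_2$ proves (10).

**Step 3: discarding light cells.** Call a cell $G$ *heavy* if $\mu[G]\ge1/n$. There are at most $nS$ heavy cells. Let $v=\bar w$ on them and $v=0$ elsewhere. Every other cell has $\|w\|_G\le\mu[G]\le\sqrt{\mu[G]/n}$, so
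$$\|w-v\|_R\le2\eta\|w\|_R+S.\tag{11}$$

The heavy cells and the gaps around them form a partition $\bar F$ of $R$ into at most $2nS+1$ intervals, with $v$ constant on each. By subadditivity of the square root, $\sum_F\sqrt{\mu[F]/n}\le S$.

Let $H=\sum_F\sqrt{h[F]/n}$. Since $h[F]\le\mu[F]+|(h-u_1)[F]|$, inequality (8) with $D=1$ and $\tau=\eta$, followed by (3), gives
$$H\le S+\eta(\Theta+17H)+\frac{2S+1/n}\eta.$$
As $17\eta\le1/2$ and $1/n\le\Omega$, rearranging and applying Lemma 5 yields
$$K(v)\le8.25H\le C\big(\eta\Theta+(S+\Omega)/\eta\big).$$
Together with (10), (11) and $\|w\|_R\le\Theta+C\Omega$, this proves the lemma. ∎
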